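# The set of elastic materials for which a traction problem is solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine Naniewicz's existence theorem for linear constraints without its closedness hypothesis, in the case of the traction problem of homogeneous linear elasticity with square integrable displacement gradients. In every dimension $d\ge3$ we construct one bounded domain, a cusp with spherical cavities, with the following property. For each $F_\sigma$ cone of positive definite compliance tensors there is a statically admissible load for which the problem is solvable precisely on that cone. No other sets can occur. In the plane, by contrast, solvability for two Poisson ratios implies solvability for all of them.

## 1. Introduction

Naniewicz [12] studied a system of variational inequalities for a solid whose deformations and stresses obey separate constraints. When the constraints are closed subspaces $K$ and $\Sigma$, the system reads

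$$(u,\sigma)\in K\times\Sigma,\qquad -L^*\sigma+f\in K^\perp,\qquad -A\sigma+Lu\in\Sigma^\perp. \tag{1.1}$$

We consider only bounded, linear, coercive $A$. The condition $f\in L^*\Sigma+K^\perp$ is necessary for solvability, [12, Proposition 6.1]. The condition $f\in L^*\Sigma$ is sufficient provided that $\Sigma^\perp+LK$ is closed, [12, Theorem 6.4]. Neither condition involves the material $A$. One may therefore hope to weaken closedness to an exact criterion on the constraints and the load, or at least to show that solvability depends on $A$ in some regular way.

We show that this is impossible already for the traction problem of a homogeneous body. Here $L=\nabla$, the only constraint is the symmetry of the stress, and closedness is Korn's inequality. For a fixed load, the compliance tensors admitting a solution always form a cone of type $F_\sigma$ (Proposition 3.3). Our main result, Theorem 6.3, is the converse for $d\ge3$. From any rotationally symmetric cusp with a $C^1$ profile one can remove a sequence of balls so that, on the resulting domain, every $F_\sigma$ cone is obtained from a suitable potential load $f\in L^*\Sigma$. For certain profiles the load is a square integrable body force. In particular, there are a bounded body in $\mathbb R^3$ and such a force for which the Lamé system with free boundary has an $H^1$ solution if and only if Poisson's ratio is rational.

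The restriction on the dimension is necessary. On every bounded plane domain without Korn's inequality, the sets of Poisson ratios that occur are exactly the empty set, the singletons and the whole interval (Theorem 4.1).

The main tool is an approximation theorem for Lipschitz bodies of dimension $d\ge3$ (Theorem 5.4). It says that finitely many spherical cavities and one fixed load can imitate, as seen from outside the perforated region, any load in that region which depends continuously on the material. The approximation is uniform on compact sets of normalized tensors.

Korn's inequality holds in John domains, [2], and characterizes them under a separation property, [7]. It fails in cusps, [1], [6], [17], where the tip can be rotated at little cost in energy. We use the same rotations. Those counterexamples yield, for a given material, some load without a solution. To our knowledge, the set of materials admitting a solution for a given load has not been determined before. The plane result rests on the invariance found by Michell [10] and by Cherkaev, Lurie and Milton [4]; for three-dimensional versions valid for special stress fields see [13]. The realization theorems nearest to Theorem 5.4 are those of Camar-Eddine and Seppecher [3], who obtain prescribed energies by choosing heterogeneous moduli, and of Milton [11], who realizes homogeneous rational functions of the moduli by abstract non-orthogonal collections of subspaces. In our setting a single homogeneous body and a single load must serve for all materials at once.

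## 2. Notations

We keep the following conventions.

(A.1) $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set. $\mathbb S$ is the space of symmetric $d\times d$ matrices with the product $\sigma:\tau$, and $I$ is the unit matrix. We write $\varepsilon(v)=\frac12(\nabla v+\nabla v^T)$, and $\mathcal R$ for the space of infinitesimal rigid motions. The norms of $L^2(D)$ and $H^1(D)$ are $\|\cdot\|_D$ and $\|\cdot\|_{1,D}$. $B_r$ is the open ball of radius $r$ about $0$.

(A.2) $V=\{v\in H^1_{\rm loc}(\Omega;\mathbb R^d):\nabla v\in L^2\}/\mathbb R^d$, with the norm $\|\nabla v\|_\Omega$. The isometry $L=\nabla$ maps $V$ into $Y=Y^*=L^2(\Omega;\mathbb R^{d\times d})$. We take $K=V$ and $\Sigma=L^2(\Omega;\mathbb S)$.

(A.3) $\mathcal A$ is the set of symmetric positive definite linear maps of $\mathbb S$, and $\mathcal A_1=\{A\in\mathcal A:\operatorname{tr}A=1\}$. Each $A\in\mathcal A$, extended by the identity on skew matrices, acts pointwise on $Y^*$. A *cone* is any subset of $\mathcal A$ invariant under multiplication by positive numbers. The isotropic tensor with Poisson ratio $\nu\in(-1,\frac1{d-1})$ is
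$$A_\nu\sigma=(1+\nu)\sigma-\nu(\operatorname{tr}\sigma)I.$$

(A.4) $E=\varepsilon(V)$, and $N$ is the orthogonal complement of $E$ in $\Sigma$.

(A.5) For a bounded Lipschitz domain $D$, $\kappa(D)$ is the least constant in Korn's inequality, [14],
$$\min_{\rho\in\mathcal R}\|v-\rho\|_{1,D}\le\kappa(D)\|\varepsilon(v)\|_D,\qquad v\in H^1(D;\mathbb R^d).$$

## 3. The problem and its solvability set

Under (A.2) the necessary condition of [12] means that $f=L^*g$ for some $g\in\Sigma$. We call such loads *statically admissible* and identify them by $g$. System (1.1) then says that $\sigma=A^{-1}\varepsilon(u)$, $u\in V$, and

$$\int_\Omega A^{-1}\varepsilon(u):\varepsilon(v)=\int_\Omega g:\varepsilon(v),\qquad\forall v\in V. \tag{3.1}$$

On a bounded Lipschitz domain $D$ this problem has a solution $u_A^D(g)\in H^1(D)$, unique modulo $\mathcal R$.

Since $\Sigma^\perp+LV=\Sigma^\perp\oplus E$, the closedness hypothesis of [12, Theorem 6.4] is the closedness of $E$. By the open mapping theorem it is equivalent to Korn's inequality $\min_\rho\|\nabla(v-\rho)\|_\Omega\le c\|\varepsilon(v)\|_\Omega$ on $V$. All the other hypotheses of that theorem hold.

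DEFINITION 3.1. The *solvability set* $\operatorname{Sol}(g)$ of $g\in\Sigma$ is the set of $A\in\mathcal A$ for which (3.1) has a solution $u\in V$.

The next lemma is the dual problem of [12] in our setting.

LEMMA 3.2. *$A\in\operatorname{Sol}(g)$ if and only if $Ag\in E+AN$.*

Proof. Equation (3.1) means that $\varepsilon(u)\in A(g+N)$. ■

PROPOSITION 3.3. *$\operatorname{Sol}(g)$ is a cone of type $F_\sigma$. It equals $\mathcal A$ if $E$ is closed.*

Proof. By the Lax–Milgram lemma there is a unique $e_A\in\overline E$ with $A^{-1}e_A-g\in N$. It is continuous in $A$, and $e_{\lambda A}=\lambda e_A$. We have $\operatorname{Sol}(g)=\{A:e_A\in E\}$. Finally, $E$ is the union of the sets $\{\varepsilon(v):\|v\|_V\le k\}$, $k\in\mathbb N$, which are weakly compact and hence closed. ■

## 4. Plane case

Let $d=2$ and $\operatorname{cof}\sigma=(\operatorname{tr}\sigma)I-\sigma$. Then $A_\nu=\mathrm{Id}-\nu\operatorname{cof}$.

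THEOREM 4.1. *Let $\Omega$ be any bounded plane domain.*

(i) *If $\operatorname{Sol}(g)$ contains two points of a line $\{A+t\operatorname{cof}:t\in\mathbb R\}$, then it contains all points of that line lying in $\mathcal A$.*

(ii) *If $E$ is not closed, then the sets $\{\nu:A_\nu\in\operatorname{Sol}(g)\}$, $g\in\Sigma$, are exactly the empty set, the singletons of $(-1,1)$, and $(-1,1)$.*

Proof. A field $\tau\in N$, extended by zero, is divergence free in $\mathbb R^2$. Hence the rows of $\operatorname{cof}\tau$ are curl free, and $\operatorname{cof}\tau=\nabla w=\varepsilon(w)$ for some $w\in H^1_{\rm loc}(\mathbb R^2)$. Thus $\operatorname{cof}N\subset E$. By Lemma 3.2, a positive definite $A+t\operatorname{cof}$ belongs to $\operatorname{Sol}(g)$ if and only if

$$Ag+t\operatorname{cof}g\in E+AN. \tag{4.1}$$

This condition is affine in $t$, which proves (i) and excludes all other sets in (ii).

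Suppose that $E$ is not closed. Then $E+N$ is the non-closed range of a bounded operator on $V\times N$, so $X=\Sigma/(E+N)$ has infinite dimension. Given $e\in\Sigma$, the Newtonian potential provides $v\in V$ with $\operatorname{div}v=\operatorname{tr}e$. The Cauchy transform provides $v'\in V$ with
$$\partial_{\bar z}(v_1'+iv_2')=\tfrac12(e_{11}-e_{22})+ie_{12}.$$
Then $e-\varepsilon(v)$ is trace free, while $e-\varepsilon(v')$ is a scalar function times $I$. So every class in $X$ has representatives of both kinds.

Given $\xi,\eta\in X$, let $g$ be the sum of a representative $qI$ of $\xi$ and a trace-free representative of $\eta$. By (4.1) with $A=\mathrm{Id}$,
$$A_\nu\in\operatorname{Sol}(g)\iff(1-\nu)\xi+(1+\nu)\eta=0.$$
Linearly independent $\xi,\eta$ give the empty set. The choice $\xi=(1+\nu_0)\zeta$, $\eta=-(1-\nu_0)\zeta$, $\zeta\ne0$, gives $\{\nu_0\}$. The load $g=0$ gives the whole interval. ■

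## 5. An approximation theorem

From now on $d\ge3$. In this section $\mathcal K\subset\mathcal A_1$ is compact.

We first recall Eshelby's description of the stress around a spherical cavity, [5], in Fourier form. For a unit vector $n$ put $\mathbb S_n=\{\sigma\in\mathbb S:\sigma n=0\}$. Its orthogonal complement consists of the matrices $a\otimes n+n\otimes a$. Define $\Gamma_n=\Gamma_n(A)\in\operatorname{End}\mathbb S$ by
$$\Gamma_ne\in\mathbb S_n,\qquad A\Gamma_ne-e\perp\mathbb S_n.$$
The map $\Gamma_n$ is symmetric and nonnegative, has range $\mathbb S_n$, is even in $n$, and is smooth in $(n,A)$. The spaces $\mathbb S_n$ span $\mathbb S$, so the mean of $\Gamma_n$ over the sphere is positive definite. Let $Q=Q(A)$ be the inverse of this mean.

Let $\chi$ be the characteristic function of $B_1$. For $s\in\mathbb S$ define $\tau\in L^2(\mathbb R^d;\mathbb S)$ by

$$\hat\tau(\xi)=\hat\chi(\xi)\,\Gamma_{\xi/|\xi|}Qs. \tag{5.1}$$

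This field depends continuously on $(A,s)$ in $L^2$, and for some $w\in H^1(\mathbb R^d)$

$$\operatorname{div}\tau=0,\qquad A\tau=\varepsilon(w)+\chi Qs,\qquad\tau=s\ \text{ in }B_1. \tag{5.2}$$

The first two relations follow from the definition of $\Gamma_n$. For the third, the multiplier $\Gamma_nQ-\mathrm{Id}$ is smooth and even and has mean zero. It is therefore the symbol of an even homogeneous Calderón–Zygmund operator, [15, Chapter III]. Every such operator maps $\chi$ to a function vanishing in $B_1$, [8, Lemma 3].

We shall use the interior estimate for elliptic systems with constant coefficients. If $\sigma=A^{-1}\varepsilon(v)$ is divergence free in the ball $x+B_r$, then, uniformly in $A\in\mathcal K$,

$$|\sigma(x)|+r|\nabla\sigma(x)|\le c\,r^{-d/2}\|\sigma\|_{x+B_r}. \tag{5.3}$$

For $|y|>1$ define $T_y=T_y(A)\in\operatorname{End}\mathbb S$ by
$$T_ys=s-\tau(y).$$
This is the stress at $y$ outside the cavity $B_1$ under the remote stress $s$. By (5.3) and the continuity of $\tau$ in $L^2$, it is continuous in $(y,A)$.

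LEMMA 5.1. *The functions $A\mapsto T_{y_k}(A)\cdots T_{y_1}(A)$, where $k\ge0$ and $|y_i|>1$, span a dense subspace of $C(\mathcal K;\operatorname{End}\mathbb S)$.*

Proof. Their closed span $\mathfrak A$ is an algebra with unit.

*Step 1: $\Gamma_nQ\in\mathfrak A$.* Write $\tau(y)=\Theta(y,A)s$. Then $\Theta(y,\cdot)$ equals $\mathrm{Id}$ for $|y|<1$ and $\mathrm{Id}-T_y$ for $|y|>1$. Let $\mu$ be a matrix-valued measure on $\mathcal K$ annihilating $\mathfrak A$. Then $\langle\mu,\Theta(y,\cdot)\rangle=0$ for almost all $y$. Taking the Fourier transform in $y$ gives $\hat\chi(\xi)\langle\mu,\Gamma_{\xi/|\xi|}Q\rangle=0$. Since $\hat\chi\neq0$ near $0$, the measure $\mu$ annihilates every $\Gamma_nQ$. The claim follows from the Hahn–Banach theorem.

*Step 2: projections.* For each $A$ give $\mathbb S$ the scalar product $Q(A)\sigma:\sigma'$. For a fixed subspace $X\subset\mathbb S$, let $\Pi_X(A)$ be the orthogonal projection onto $X$.

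Suppose that $M\in\mathfrak A$ is self-adjoint and nonnegative for these products, and has constant rank. Its eigenvalues then lie in a fixed set $\{0\}\cup[a,b]$ with $a>0$. By polynomial approximation on this set, $\mathfrak A$ contains the orthogonal projections onto the range and the kernel of $M$. It also contains $M^{-1}$ if $M$ is invertible.

Taking $M=\Gamma_nQ$ gives $\Pi_{\mathbb S_n}\in\mathfrak A$. If $\Pi_X,\Pi_{X'}\in\mathfrak A$, taking $M=2\,\mathrm{Id}-\Pi_X-\Pi_{X'}$ gives $\Pi_{X\cap X'}\in\mathfrak A$. For $a\ne0$, the line spanned by $s=a\otimes a$ is the intersection of the $\mathbb S_n$ over an orthonormal basis of $a^\perp$. Hence the projection $\Pi_s$ onto this line belongs to $\mathfrak A$.

*Step 3: constants.* Let $s_1,\dots,s_m$ be a basis of $\mathbb S$ consisting of matrices $a\otimes a$, and let $s_i^*$ be the coordinate functionals. The sum $M=\sum_i\Pi_{s_i}$ is invertible. The maps $\Pi_{s_i}M^{-1}\in\mathfrak A$ take values in $\mathbb Rs_i$ and add up to $\mathrm{Id}$. They are therefore the maps $\sigma\mapsto s_i^*(\sigma)s_i$, which do not depend on $A$.

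Each $s_i^*(a\otimes a)$ is a nonzero polynomial in $a$. So we can choose $s_0=a_0\otimes a_0$ with all coordinates nonzero. Repeating the argument with $s_0$ in place of $s_j$ shows that $\sigma\mapsto s_j^*(\sigma)s_0$ belongs to $\mathfrak A$. By composition, so does $\sigma\mapsto s_j^*(\sigma)s_i$ for all $i,j\ge1$. Thus $\mathfrak A$ contains all constant maps.

*Step 4: separation of points.* By Step 3, $\mathfrak A$ consists of all matrices with entries in some closed unital subalgebra of $C(\mathcal K)$. By the Stone–Weierstrass theorem it remains to show that $\mathfrak A$ separates points.

Suppose that all its elements agree at $A$ and $A'$. Comparing the kernels of $\Pi_{s_i}$, we see that $s_0,\dots,s_m$ are eigenvectors of $Q(A)^{-1}Q(A')$. Hence $Q(A')=\lambda Q(A)$ with $\lambda>0$. Step 1 gives $\Gamma_n(A')=\lambda^{-1}\Gamma_n(A)$, so the bilinear forms of $A'$ and $\lambda A$ agree on each $\mathbb S_n$. Since $d\ge3$, any two matrices $s_i,s_j$ lie in a common $\mathbb S_n$. Therefore $A'=\lambda A$, and the normalization of the trace gives $A'=A$. ■

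We need two facts about small holes. They are of a standard kind, cf. [9], [14], and we prove them in the form required.

A field $v\in H^1(B_{2r}\setminus\overline B_r)$ has an $H^1$ extension $\tilde v$ to $B_{2r}$ with

$$\|\varepsilon(\tilde v)\|_{B_r}\le c(d)\,\|\varepsilon(v)\|_{B_{2r}\setminus\overline B_r}. \tag{5.4}$$

Indeed, for $r=1$ one subtracts the rigid motion given by Korn's inequality, extends, and adds it back; the general case follows by scaling. Together with Korn's first inequality in $\mathbb R^d$, this gives a constant $\kappa_0=\kappa_0(d)$ such that $\|\nabla v\|\le\kappa_0\|\varepsilon(v)\|$ for all $v\in H^1(\mathbb R^d\setminus\overline B_r)$ of bounded support.

LEMMA 5.2. *Let $D$ be a bounded Lipschitz domain, $x_0\in D$, and $D_r=D\setminus(x_0+\overline B_r)$. Then*
$$\limsup_{r\to0}\kappa(D_r)\le\max\{\kappa(D),\kappa_0\}.$$

Proof. Let $x_0=0$, and let $v$ satisfy $\|v\|_{1,D_r}=\min_\rho\|v-\rho\|_{1,D_r}=1$. All terms $o(1)$ below are uniform in $v$.

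The number of disjoint dyadic shells $P=B_{2t}\setminus\overline B_t$ with $r\le t\le\sqrt r$ tends to infinity. On one of them, therefore, $\|\nabla v\|_P=o(1)$. Let $a$ be the mean of $v$ on $P$. Take a cut-off $\eta$ equal to $1$ on $B_t$ and to $0$ outside $B_{2t}$, with $|\nabla\eta|\le2/t$. Put $v_2=\eta(v-a)$ and $v_1=v-v_2$, and extend $v_1$ by $a$ into the hole.

Poincaré's inequality gives $\|\nabla v_1\|_P+\|\nabla v_2\|_P=o(1)$. Hence
$$\|\varepsilon(v_1)\|_D^2+\|\varepsilon(v_2)\|_{D_r}^2\le\|\varepsilon(v)\|_{D_r}^2+o(1).$$
Integration along rays gives $\|v_2\|_{D_r}\le2t\|\nabla v_2\|_{D_r}=o(1)$.

Choose $\rho\in\mathcal R$ with $\|v_1-\rho\|_{1,D}\le\kappa(D)\|\varepsilon(v_1)\|_D$. These $\rho$ stay bounded, so $\|\nabla(v_1-\rho)\|_{B_{2t}}=o(1)$. The scalar product of $v_1-\rho$ and $v_2$ in $H^1(D_r)$ is thus $o(1)$, and
$$1\le\|v-\rho\|_{1,D_r}^2\le\kappa(D)^2\|\varepsilon(v_1)\|_D^2+\kappa_0^2\|\varepsilon(v_2)\|_{D_r}^2+o(1).$$
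The two displayed inequalities prove the lemma. ■

Now fix a bounded Lipschitz domain $D$ and disjoint nonempty open sets $U,O\subset D$. The set $O$ need not be connected. A *perforation* $D'$ is obtained from $D$ by removing finitely many disjoint closed balls contained in $U$.

Let $\mathcal H$ be the set of linear functionals on $H^1(O;\mathbb R^d)$ of norm at most $1$ that vanish on $\mathcal R$. For $A\in\mathcal K$ and $\ell\in\mathcal H$, let $\sigma^{D'}=A^{-1}\varepsilon(v)$, $v\in H^1(D')$, be determined by

$$\int_{D'}\sigma^{D'}:\varepsilon(\phi)=\ell(\phi|_O),\qquad\forall\phi\in H^1(D'). \tag{5.5}$$

For fixed $D'$ these stresses are bounded in $L^2(D')$. By (5.3) they are bounded in $C^1$ on compact subsets of $U\cap D'$.

LEMMA 5.3. *Let $x_0\in U\cap D'$ and $D'_r=D'\setminus(x_0+\overline B_r)$. Let $x\in U\cap D'$, $x\ne x_0$, and $|y|>1$. As $r\to0$, uniformly in $A\in\mathcal K$ and $\ell\in\mathcal H$,*
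$$\sigma^{D'_r}(x)\to\sigma^{D'}(x),\qquad\sigma^{D'_r}(x_0+ry)\to T_y\,\sigma^{D'}(x_0).$$

Proof. Let $x_0=0$, $\sigma=\sigma^{D'}$ and $s=\sigma(0)$. Put $\tau_r=\tau(\cdot/r)$, with $\tau$ as in (5.1). By (5.2), $A(\sigma-\tau_r)$ is the strain of an $H^1$ field on $D'_r$.

Let $\phi\in H^1(D'_r)$. By (5.4) and Korn's inequality in $D'$, it has an extension $\tilde\phi$ to $\mathbb R^d$ which is rigid outside a bounded set and satisfies $\|\varepsilon(\tilde\phi)\|_{\mathbb R^d}\le c\|\varepsilon(\phi)\|_{D'_r}$, with $c$ independent of $r$. From (5.2) and (5.5),
$$\int_{D'_r}(\sigma-\tau_r-\sigma^{D'_r}):\varepsilon(\phi)=\int_{\mathbb R^d\setminus D'}\tau_r:\varepsilon(\tilde\phi)-\int_{B_r}(\sigma-s):\varepsilon(\tilde\phi).$$

The fields $\tau$ lie in a compact subset of $L^2$, so $\|\tau_r\|_{\mathbb R^d\setminus D'}=o(r^{d/2})$ uniformly. Also $\|\sigma-s\|_{B_r}=O(r^{d/2+1})$. Choosing $\phi$ with $\varepsilon(\phi)=A(\sigma-\tau_r-\sigma^{D'_r})$, we obtain
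$$\|\sigma-\tau_r-\sigma^{D'_r}\|_{D'_r}=o(r^{d/2}).$$
Since $\|\tau_r\|_{\mathbb R^d}\to0$, estimate (5.3) on a fixed ball about $x$ gives the first limit. On the ball of radius $r(|y|-1)$ about $ry$ it gives $\sigma^{D'_r}(ry)=\sigma(ry)-\tau(y)+o(1)$, which is the second. ■

THEOREM 5.4. *Let $d\ge3$ and let $D,U,O,\mathcal K$ be as above. Let $A\mapsto g_A$ be a continuous map of $\mathcal K$ into $L^2(D;\mathbb S)$ with $g_A=0$ outside $U$, and let $\delta>0$. Then there exist a perforation $D'$ with $\kappa(D')\le\max\{\kappa(D),\kappa_0\}+1$ and a function $q\in C_c^\infty(U\cap D')$, both independent of $A$, such that*

$$\min_{\rho\in\mathcal R}\|u_A^{D'}(qI)-u_A^D(g_A)-\rho\|_{1,O}\le\delta,\qquad\forall A\in\mathcal K. \tag{5.6}$$

Proof. By (3.1) and (5.5), $\ell(u_A^{D'}(g))=\int_{D'}Ag:\sigma^{D'}$. So the left side of (5.6) equals
$$\sup_{\ell\in\mathcal H}\Big|\int_{D'}q\,AI:\sigma^{D'}-\int_UAg_A:\sigma^D\Big|.$$
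We transform the second integral in finitely many steps. Each step has an arbitrarily small error, uniformly in $(A,\ell)$.

First replace $g_A(x)$ by a jointly continuous function supported in a fixed compact subset of $U$. Then replace the integral by a Riemann sum $\sum_ib_i(A):\sigma^D(x_i)$, with $b_i\in C(\mathcal K;\mathbb S)$. We have
$$b_i:\sigma=AI:M_i\sigma,\qquad\text{where}\quad M_i\sigma=\frac{b_i:\sigma}{AI:I}\,I.$$
Approximating the $M_i$ by Lemma 5.1, we arrive at a finite sum

$$\sum_ic_i\,AI:W_i(A)\,\sigma^{D'}(x_i). \tag{5.7}$$

Here $D'=D$, the $c_i$ are real numbers, and each $W_i$ is a product of maps $T_y$. By equicontinuity we may move the points $x_i$ slightly to make them distinct.

Suppose that some product is nonempty, say $W_i=W_i'T_y$. Remove from $D'$ a ball of small radius $r$ about $x_i$. Replace $x_i$ by $x_i+ry$ and $W_i$ by $W_i'$. The points remain distinct, and by Lemma 5.3 the sum (5.7) changes arbitrarily little. By Lemma 5.2, $\max\{\kappa(D'),\kappa_0\}$ increases arbitrarily little.

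After finitely many such steps all products are empty, and (5.7) becomes $\sum_ic_i\,AI:\sigma^{D'}(x_i)$. It remains to take for $q$ a sufficiently fine mollification of $\sum_ic_i\delta_{x_i}$. ■

## 6. The example

In addition to $d\ge3$ we assume:

(A.6) $h\in C^1[0,1]$, $h>0$ on $(0,1]$, $h(0)=h'(0)=0$, and
$$G=\{(x',x_d)\in\mathbb R^{d-1}\times(0,1):|x'|<h(x_d)\}.$$

For instance, $h(t)=t^\gamma$ is allowed for every $\gamma>1$. We shall place groups of cavities along $G$. When loaded, each group turns the part of the cusp below it by an angle close to a prescribed function of $A$.

Choose $t_1\in(0,\frac12)$ with $|h'|\le\frac1{100}$ on $[0,2t_1]$, and put
$$h_j=h(t_j),\qquad t_{j+1}=t_j-6h_j,\qquad m_j=\sum_{i\ge j}h_i^d,\qquad\Lambda_j=(m_j/h_j^d)^{1/2}.$$
Then $t_j\downarrow0$, $|h_{j+1}/h_j-1|\le0.06$, and $h_{j+1}/h_j\to1$. Consequently $m_j\to0$ and $\Lambda_j\to\infty$.

The *$j$-th coordinates* are $y=(x',x_d-t_j)/h_j$. In these coordinates define
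$$G_j=G\cap\{|y_d|<4\}\quad(j\ge2),\qquad J_j=G\cap\{-4<y_d<-3\}\quad(j\ge1),$$
and let $G_1=G\cap\{x_d>t_1-4h_1\}$. The blocks $G_j$ cover $G$, only consecutive blocks meet, and $J_j\subset G_j\cap G_{j+1}$. The *middle part* $G\cap\{|y_d|<1\}$ of $G_j$ meets no other block. The volumes of $G_j$ and $J_j$ are comparable to $h_j^d$.

For $j\ge2$, the block $G_j$ is represented in its coordinates by
$$Z_j=\{|y'|<\theta_j(y_d),\ |y_d|<4\},\qquad\theta_j(t)=h(t_j+h_jt)/h_j,$$
and $\theta_j\to1$ in $C^1[-4,4]$. Put
$$Z=\{|y'|<1,\ |y_d|<4\},\qquad U=Z\cap\{|y_d|<1\},\qquad\kappa_1=\max\{\kappa(Z),\kappa_0\}+2.$$
Fix a nonzero skew matrix $W$.

LEMMA 6.1. *Let $\mathcal K\subset\mathcal A_1$ be compact, $p\in C(\mathcal K)$ and $\delta>0$. There exist a finite union $F$ of disjoint closed balls in $U$, a function $q\in C_c^\infty(U\setminus F)$ and a constant $M$ with the following properties for all large $j$.*

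(i) *$F\cup\operatorname{supp}q\subset Z_j$, and $D_j=Z_j\setminus F$ satisfies $\kappa(D_j)\le\kappa_1$. Also $\kappa(Z_j)\le\kappa_1$.*

(ii) *For every $A\in\mathcal K$ there are $r\in L^2(D_j;\mathbb S)$ and a solution $w$ of the traction problem in $D_j$ with load $qI+r$ such that*
$$\|r\|_{D_j}\le\delta,\qquad\|w\|_{1,D_j}\le M,\qquad w=0\ \text{ for }y_d>3,\qquad w=p(A)Wy\ \text{ for }y_d<-3.$$

Proof. Let $\omega(y_d)$ be smooth, equal to $1$ for $y_d\le-\frac12$ and to $0$ for $y_d\ge\frac12$. The field $w_A^0=p(A)\,\omega\,Wy$ solves the traction problem in $Z$ with load $g_A=A^{-1}\varepsilon(w_A^0)$, and $g_A$ vanishes outside $U$.

Apply Theorem 5.4 with $O=Z\cap\{|y_d|>1\}$ and a tolerance $\delta'$ to be fixed below. We obtain $Z'=Z\setminus F$ with $\kappa(Z')\le\kappa_1-1$, a function $q$, and solutions $u_A$ in $Z'$ with load $qI$ such that $\|u_A-w_A^0\|_{1,O}\le\delta'$. By this bound and Korn's inequality, the $u_A$ are bounded in $H^1(Z')$.

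Choose $a<1$ with $F\cup\operatorname{supp}q\subset\{|y'|<a\}$, and a smooth $\beta$ with $\beta=0$ on $[0,a]$ and $\beta(1)=1$. For large $j$ the map
$$\Phi_j(y)=\big(\,[1+\beta(|y'|)(\theta_j(y_d)-1)]\,y',\ y_d\big)$$
is a diffeomorphism of $Z'$ onto $D_j$. It is the identity near $F\cup\operatorname{supp}q$ and tends to the identity in $C^1$. A change of variables in Korn's inequality gives $\limsup\kappa(D_j)\le\kappa(Z')$, and likewise $\limsup\kappa(Z_j)\le\kappa(Z)$. This proves (i).

Let $\zeta(y_d)$ be a smooth cut-off equal to $1$ for $|y_d|\le2$ and to $0$ for $|y_d|\ge3$. Set
$$w=w_A^0+\big(\zeta(u_A-w_A^0)\big)\circ\Phi_j^{-1}.$$
This field has the required values for $|y_d|>3$ and is bounded in $H^1(D_j)$. Moreover,
$$\|w\circ\Phi_j-u_A\|_{1,Z'}\le c\delta'+o(1)\qquad(j\to\infty),$$
uniformly on $\mathcal K$. Changing variables and using the equation for $u_A$, we get
$$\Big|\int_{D_j}(A^{-1}\varepsilon(w)-qI):\varepsilon(\phi)\Big|\le(c\delta'+o(1))\|\nabla\phi\|_{D_j},\qquad\phi\in H^1(D_j),$$
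where $c$ depends only on $\mathcal K$ and $\zeta$.

The left side is unchanged when a rigid motion is subtracted from $\phi$. It is therefore at most $\kappa_1(c\delta'+o(1))\|\varepsilon(\phi)\|_{D_j}$. If $\delta'$ was chosen with $\kappa_1c\delta'<\delta$, the Riesz representation theorem provides $r$. ■

Next we estimate the effect of a localized load on the whole body. Let $\Omega$ be obtained from $G$ by removing finitely many disjoint closed balls, possibly none, from the middle part of each $G_j$, $j\ge2$. Put $\Omega_j=\Omega\cap G_j$, and assume:

(A.7) The Korn constants of the domains $\Omega_j$, written in the $j$-th coordinates, are bounded.

Let $\mathcal E$ be the space of fields $v$ on $\Omega$ such that $v\in H^1(\Omega_j)$ for all $j$, $\varepsilon(v)\in L^2(\Omega)$, and $v\perp\mathcal R$ in $H^1(\Omega_1)$. The decay argument in the next lemma is the energy method for Saint-Venant's principle, cf. [16].

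LEMMA 6.2. *Under* (A.6) *and* (A.7), *for each $A\in\mathcal A$ and $g\in\Sigma$ there is a unique $u_A(g)\in\mathcal E$ satisfying the identity* (3.1) *for all $v\in\mathcal E$. The linear map $g\mapsto u_A(g)$ is continuous into each $H^1(\Omega_j)$. Moreover:*

(i) *If $u\in V$ satisfies the identity* (3.1) *for all $v\in H^1(\Omega)$, then $u-u_A(g)\in\mathcal R$. In particular, $A\in\operatorname{Sol}(g)$ if and only if $\nabla u_A(g)\in L^2(\Omega)$.*

(ii) *If $g$ vanishes outside $\Omega_j$, then $\|u_A(g)\|_{1,\Omega}\le c\Lambda_j\|g\|_\Omega$, where $c$ may depend on $A$ but not on $j$ or $g$.*

Proof. For $v\in\mathcal E$ put $a_i=\|\varepsilon(v)\|_{\Omega_i}$. By (A.7) there are $\rho_i\in\mathcal R$, with $\rho_1=0$, such that

$$h_i^{-1}\|v-\rho_i\|_{\Omega_i}+\|\nabla(v-\rho_i)\|_{\Omega_i}\le ca_i. \tag{6.1}$$

Write $|\rho|_*=\sup_G|\rho|+|\nabla\rho|$. Comparing $\rho_i$ and $\rho_{i+1}$ on $J_i$, which contains no holes, we obtain

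$$|\rho_{i+1}-\rho_i|_*\le ch_i^{-d/2}(a_i+a_{i+1}). \tag{6.2}$$

Thus $\|\varepsilon(v)\|_\Omega$ controls each norm $\|v\|_{1,\Omega_j}$ and makes $\mathcal E$ a Hilbert space. The first assertions follow from the Lax–Milgram lemma.

Let $\eta_i(x_d)$ be the continuous function equal to $0$ above $J_i$, equal to $1$ below $J_i$, and affine on $J_i$. Then $\eta_i=0$ on $\Omega_k$ for $k\le i-1$, and $\eta_i=1$ on $\Omega_k$ for $k\ge i+2$. By (6.1),

$$\varepsilon\big(\eta_i(v-\rho_i)\big)=\eta_i\varepsilon(v)+z_i,\qquad z_i=0\text{ outside }J_i,\qquad\|z_i\|_\Omega\le ca_i. \tag{6.3}$$

The fields $v-\eta_i(v-\rho_i)$ belong to $H^1(\Omega)$, and by (6.3) their strains tend to $\varepsilon(v)$ in $L^2$. So identity (3.1) extends from test fields in $H^1(\Omega)$ to all of $\mathcal E$. Since the blocks are Lipschitz, every element of $V$ lies in $\mathcal E+\mathcal R$. This proves (i).

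For (ii) let $\|g\|_\Omega=1$ and $v=u_A(g)$, so that $\sum a_i^2\le c$. Test the equation with $\eta_i(v-\rho_i)$ for $i\ge j+1$, and with $(1-\eta_i)(v-\rho_i)$ for $i\le j-2$. These fields vanish on $\Omega_j$, so (6.3) gives
$$\sum_{k\ge i+2}a_k^2\le ca_i^2\quad(i\ge j+1),\qquad\sum_{k\le i-1}a_k^2\le ca_i^2\quad(i\le j-2).$$
For $b_i=\sum_{k\ge i}a_k^2$ the first inequality yields $b_{i+2}\le\frac c{1+c}b_i$. The second is treated in the same way. Hence $a_i\le c\mu^{3|i-j|}$ for some $\mu\in(0,1)$ independent of $j$ and $g$.

Since $h_{i+1}/h_i\to1$, we have $(h_i/h_j)^{\pm d/2}\le c\mu^{-|i-j|}$. Then (6.2) gives $|\rho_{i+1}-\rho_i|_*\le ch_j^{-d/2}\mu^{2|i-j|}$. Summing from $\rho_1=0$,
$$|\rho_i|_*\le ch_i^{-d/2}\mu^{j-i}\quad(i<j),\qquad|\rho_i|_*\le ch_j^{-d/2}\quad(i\ge j).$$
Together with (6.1) this gives
$$\|v\|_{1,\Omega}^2\le c\sum_i\big(a_i^2+h_i^d|\rho_i|_*^2\big)\le c\Lambda_j^2.\qquad■$$

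THEOREM 6.3. *Let $d\ge3$ and let $G$ satisfy* (A.6). *One can remove from $G$ a sequence of disjoint closed balls, accumulating only at the origin, so that the remaining domain $\Omega$ has the following property. For every cone $S\subset\mathcal A$ of type $F_\sigma$ there is $q\in L^2(\Omega)\cap C^\infty(\Omega)$, vanishing near $\partial\Omega\setminus\{0\}$, such that*
$$\operatorname{Sol}(qI)=S.$$
*For $A\in S$ the solution belongs to $H^1(\Omega)$. For $A\notin S$ there is no solution in $V$, even if only test fields from $H^1(\Omega)$ are used.*

*If in addition*

$$\limsup_{t\to0}\ h(t)^{2-d}\int_0^th(s)^{d-1}\,ds=\infty, \tag{6.4}$$

*then $\Omega$ can be chosen so that $q\in H_0^1(\Omega)$ for every $S$. In this case the load acts on $H^1(\Omega)$ as the body force $-\nabla q\in L^2(\Omega)$ with zero surface traction.*

Proof. *Step 1: the domain.* Let $\mathcal K_1\subset\mathcal K_2\subset\dots$ be nonempty compact sets with union $\mathcal A_1$. Let $(p_n)$ be a sequence in which every polynomial in the entries of $A$ with rational coefficients occurs infinitely often. Apply Lemma 6.1 to $\mathcal K_n$, $p_n$ and $\delta=2^{-n}$, obtaining $F_n$, $q_n$ and $M_n$.

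Since $\Lambda_j\to\infty$ and $m_j\to0$, we can choose indices $3\le j_1<j_2<\dots$ successively so that Lemma 6.1 applies with $j=j_n$ and

$$\Lambda_{j_n}\ge2^n(1+M_n+\|q_n\|_Z), \tag{6.5}$$

$$\sum_{i=j_n+1}^{j_{n+1}-2}h_i^d\ge\tfrac12m_{j_n},\qquad m_{j_{n+1}}\max_{\mathcal K_n}p_n^2\le4^{-n}m_{j_n}. \tag{6.6}$$

The first condition in (6.6) can be met because (6.5) gives $h_{j_n}^d\le m_{j_n}/4$. For each $n$, remove from $G_{j_n}$ the set represented by $F_n$ in the $j_n$-th coordinates. The resulting domain $\Omega$ satisfies (A.7).

Let $P_n$ be the part of $\Omega$ lying below $G_{j_n}$ and above $G_{j_{n+1}}$. The sets $P_n$ are disjoint, and $P_n$ contains $J_i$ for $j_n<i\le j_{n+1}-2$. By (6.6) its volume is comparable to $m_{j_n}$.

*Step 2: one group of cavities.* Fix $A\in\mathcal A_1$. The constants $c$ may depend on $A$ but not on $n$. With $j=j_n$ and $y$ the $j$-th coordinates, put $\tilde q_n(x)=m_j^{-1/2}q_n(y)$. Then
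$$\|\tilde q_n\|_\Omega=\Lambda_j^{-1}\|q_n\|_Z\le2^{-n}.$$

If $A\in\mathcal K_n$, take $w_n,r_n$ from Lemma 6.1 and put, in $\Omega_j$,
$$\tilde w_n(x)=m_j^{-1/2}h_jw_n(y),\qquad\tilde r_n(x)=m_j^{-1/2}r_n(y).$$
Extend $\tilde r_n$ by zero. Extend $\tilde w_n$ by zero above $\Omega_j$, and by the rigid motion $m_j^{-1/2}p_n(A)W(x',x_d-t_j)$ below $\Omega_j$. Then $\tilde w_n=u_A(\tilde q_nI+\tilde r_n)$ and $\|\tilde r_n\|_\Omega\le2^{-n}\Lambda_j^{-1}$. Lemma 6.2(ii) gives

$$\|u_A(\tilde q_nI)-\tilde w_n\|_{1,\Omega}\le c2^{-n}. \tag{6.7}$$

The $H^1$ norm of $\tilde w_n$ is at most $M_n/\Lambda_j$ on $\Omega_j$, and at most $c|p_n(A)|(m_{j_{n+1}}/m_{j_n})^{1/2}$ below $P_n$. By (6.5) and (6.6),

$$\|\tilde w_n\|_{1,\Omega\setminus\overline P_n}\le c2^{-n}. \tag{6.8}$$

On $P_n$ the field $\tilde w_n$ is the rigid motion above, so

$$c^{-1}|p_n(A)|\le\|\nabla\tilde w_n\|_{P_n}\le\|\tilde w_n\|_{1,P_n}\le c|p_n(A)|. \tag{6.9}$$

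*Step 3: superposition.* For $\mathcal N\subset\mathbb N$ let $q=\sum_{n\in\mathcal N}\tilde q_n$. This function does not depend on $A$, belongs to $L^2\cap C^\infty$, and vanishes near $\partial\Omega\setminus\{0\}$. We have
$$u:=u_A(qI)=\sum_{n\in\mathcal N}u_A(\tilde q_nI),$$
with convergence in each $H^1(\Omega_j)$. The finitely many terms with $A\notin\mathcal K_n$ belong to $H^1(\Omega)$ by Lemma 6.2(ii). By (6.7) and (6.8), the pair $(u,\nabla u)$ differs by an element of $L^2(\Omega)$ from
$$\sum_{n\in\mathcal N,\ A\in\mathcal K_n}\mathbf 1_{P_n}\,(\tilde w_n,\nabla\tilde w_n).$$
The terms of this sum have disjoint supports. Hence (6.9) and Lemma 6.2(i) give

$$A\in\operatorname{Sol}(qI)\iff u\in H^1(\Omega)\iff\sum_{n\in\mathcal N}p_n(A)^2<\infty. \tag{6.10}$$

*Step 4: the choice of $\mathcal N$.* Write $S\cap\mathcal A_1$ as an increasing union of sets $C_k$ closed in $\mathcal A_1$. Let $d_k=\operatorname{dist}(\cdot,C_k)$, with $d_k=1$ if $C_k$ is empty. The continuous nonnegative functions
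$$\min\{1,id_k\}-\min\{1,(i-1)d_k\},\qquad i,k\ge1,$$
have as their sum at $A$ the number of indices $k$ with $A\notin C_k$. Enumerate their square roots as $\varphi_1,\varphi_2,\dots$. For $A\in\mathcal A_1$ we then have $\sum_l\varphi_l(A)^2<\infty$ if and only if $A\in S$.

Choose $n_1<n_2<\dots$ with $|p_{n_l}-\varphi_l|\le2^{-l}$ on $\mathcal K_l$, and let $\mathcal N=\{n_1,n_2,\dots\}$. By (6.10), $\operatorname{Sol}(qI)$ and $S$ agree on $\mathcal A_1$. Both are cones, so they are equal. The assertion about test fields follows from Lemma 6.2(i).

*Step 5: body forces.* For $t_{j+1}\le t\le t_j$, the quantity in (6.4) is at most $ch_j^{2-d}m_j=c(h_j\Lambda_j)^2$. So under (6.4) the sequence $h_j\Lambda_j$ is unbounded. In Step 1 we may then also require
$$h_{j_n}\Lambda_{j_n}\ge2^n\|\nabla q_n\|_Z.$$
This gives $\|\nabla\tilde q_n\|_\Omega\le2^{-n}$, and the series for $q$ converges in $H_0^1(\Omega)$. ■

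Remark 6.4. The profile $h(t)=t^4\sin^2(1/t)+t^{10}$ satisfies (A.6) and (6.4). Indeed, at $t=1/(k\pi)$ the quantity in (6.4) is at least $ct^{17-6d}$ with $c>0$, and $17-6d<0$.

COROLLARY 6.5. *There is a bounded domain $\Omega\subset\mathbb R^3$ with the following property. For every $F_\sigma$ set $P\subset(-1,\frac12)$ there is a statically admissible body force in $L^2(\Omega)\cap C^\infty(\Omega)$ for which the homogeneous isotropic Lamé system with zero surface traction has a weak solution in $H^1(\Omega)$ if and only if Poisson's ratio belongs to $P$.*

Proof. The cone $\{\lambda A_\nu:\lambda>0,\ \nu\in P\}$ is $\sigma$-compact. Apply Theorem 6.3 with the profile of Remark 6.4. ■

Thus the rational Poisson ratios form a solvability set. By Proposition 3.3 and Baire's theorem, the irrational ones are never exactly the ratios for which (3.1) is solvable.

## References

[1] G. Acosta, R. G. Durán, F. López García, *Korn inequality and divergence operator: counterexamples and optimality of weighted estimates*, Proc. Amer. Math. Soc. 141 (2013), 217–232.

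[2] G. Acosta, R. G. Durán, M. A. Muschietti, *Solutions of the divergence operator on John domains*, Adv. Math. 206 (2006), 373–401.

[3] M. Camar-Eddine, P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal. 170 (2003), 211–245.

[4] A. V. Cherkaev, K. A. Lurie, G. W. Milton, *Invariant properties of the stress in plane elasticity and equivalence classes of composites*, Proc. Roy. Soc. London A 438 (1992), 519–529.

[5] J. D. Eshelby, *The determination of the elastic field of an ellipsoidal inclusion, and related problems*, Proc. Roy. Soc. London A 241 (1957), 376–396.

[6] G. Geymonat, G. Gilardi, *Contre-exemples à l'inégalité de Korn et au lemme de Lions dans des domaines irréguliers*; In: *Équations aux dérivées partielles et applications*, 541–548, Gauthier-Villars, Paris 1998.

[7] R. Jiang, A. Kauranen, *Korn's inequality and John domains*, Calc. Var. Partial Differential Equations 56 (2017); arXiv:1603.01047.

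[8] J. Mateu, J. Orobitg, J. Verdera, *Extra cancellation of even Calderón–Zygmund operators and quasiconformal mappings*, J. Math. Pures Appl. 91 (2009), 402–431; arXiv:0802.1185.

[9] V. Maz'ya, S. Nazarov, B. Plamenevskij, *Asymptotic theory of elliptic boundary value problems in singularly perturbed domains*, Birkhäuser, Basel 2000.

[10] J. H. Michell, *On the direct determination of stress in an elastic solid, with application to the theory of plates*, Proc. London Math. Soc. 31 (1899), 100–124.

[11] G. W. Milton, *Superfunctions and the algebra of subspace collections and their association with rational functions of several complex variables*, arXiv:1504.08061.

[12] Z. Naniewicz, *A dual method for some class of systems of variational inequalities*, Ann. Polon. Math. 45 (1985).

[13] A. N. Norris, *Stress invariance and redundant moduli in three-dimensional elasticity*, Proc. Roy. Soc. London A 455 (1999), 4097–4116.

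[14] O. A. Oleinik, A. S. Shamaev, G. A. Yosifian, *Mathematical problems in elasticity and homogenization*, North-Holland, Amsterdam 1992.

[15] E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton Univ. Press, Princeton 1970.

[16] R. A. Toupin, *Saint-Venant's principle*, Arch. Rational Mech. Anal. 18 (1965), 83–96.

[17] N. Weck, *Local compactness for linear elasticity in irregular domains*, Math. Methods Appl. Sci. 17 (1994), 107–113.
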